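# A Sharp Threshold for Quasi-Geometric Sampling of Dense Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeSalvo and Zhao suggested approximating the low-order bits of a uniformly random contingency table by those of geometric random variables, or by independent bits whose parameters are retuned after each binary layer. We determine how many layers can be obtained in this way, for $m\times n$ tables with $m$ and $n$ comparable and smallest margin $sn$. Let $B^*=\log_2 s-\frac14\log_2 n$. For arbitrary margins, the lowest $B^*-k$ layers of the whole table are within total variation distance $O(4^{-k})+o(1)$ of independent geometric bits conditioned on the congruences forced by the margins. Conversely, suppose that $s\ge 2\log^4 n$ and that a positive fraction of the margins are $O(sn)$. Then every sampler that draws each layer as parity-conditioned independent bits, with parameters determined by the earlier layers, has error $1-O(4^{-k})-o(1)$ after $B^*+k$ layers.

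## 1. Introduction

### 1.1. Background

An $(r,c)$-contingency table is a nonnegative integer matrix with row sums $r=(r_1,\dots,r_m)$ and column sums $c=(c_1,\dots,c_n)$. A uniformly random table is a matrix of independent geometric variables conditioned on its margins. A basic question, both for sampling and for describing a typical table, is how much of that independence survives the conditioning.

Barvinok [2] showed that, under regularity conditions, sums over large sets of cells are predicted by a maximum entropy geometric model. Limit laws for single entries or small blocks are known for particular families of margins [9, 15], and Lyu and Mukherjee [13] develop a general comparison with independent entries. Barvinok also found margins, $r=c=(3n,n,\dots,n)$, for which one entry of the model is far larger than the others. Such margins lie outside the asymptotic enumeration formula of Barvinok and Hartigan [3], which requires all entries of the model to have comparable means.

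DeSalvo and Zhao [8] generate a table one binary layer at a time, starting from the least significant. Their exact sampler needs the numbers of tables with prescribed parities. To avoid these numbers, they propose *quasi-geometric* variables, whose bits have parameters chosen afresh after each layer [8, Remark 1.1 and Section 2.2]. Prompted by Barvinok's example, they also suggest that the low-order bits may be the right object to compare with a geometric or quasi-geometric model [8, Remark 1.2].

DeSalvo [7] recently computed the required counts, in time exponential in the dimensions, and an exact polynomial-time sampler for all margins has been announced [14]. Neither result says how accurate independent bits are. To our knowledge, no nontrivial total variation bound for an entire layer was known in either direction. We give matching bounds.

### 1.2. Approach

The threshold has a heuristic explanation. If the entries have size about $s$, their lowest $B$ bits carry a fraction of order $4^B/s^2$ of the variance of each row or column sum. Fixing the margins reduces the variance of the corresponding sum of residues by that fraction; compare Diaconis and Freedman [10]. There are $m+n$ such sums, so the reduction should become visible when $4^B/s^2\approx n^{-1/2}$.

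For the proof, note that the probability of a matrix of residues is proportional to the number $T(w)$ of tables with the remaining margins $w$. We control $\log T$ without an asymptotic formula. Switching arguments and the Lorentzian property [5, 6] show that $\log T$ is nearly concave and has a nearly Lipschitz gradient, for all sufficiently dense margins.

Below the threshold, this makes $\log T(w)$ almost affine for typical $w$, and an affine function corresponds to geometric residues. Above the threshold, an identity for the mean of an entry forces the gradient to vary with $w$. A martingale test then separates the true law from every product law conditioned on parity.

Section 2 states the results and Section 3 collects the cited tools. Section 4 proves the estimates for $\log T$. Sections 5 and 6 prove the upper and lower bounds.

## 2. Main Results

Fix $\delta\in(0,1]$ and assume throughout that $n\ge2$ and $\delta n\le m\le n$. The letters $C$ and $\kappa$ denote large and small positive constants that depend only on $\delta$ and may change from line to line. The same convention applies to $O(\cdot)$. The margins are positive, and their *density* is
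$$s=\frac1n\min(r_1,\dots,r_m,c_1,\dots,c_n).$$
The lower bounds require the smallest margin to be representative:
$$\text{at least }\delta n\text{ of the margins are at most }sn/\delta.\tag{1}$$
The other margins may be arbitrarily large. Condition (1) covers all margins of bounded ratio, including every integer multiple of Barvinok's example.

### 2.1. Quasi-geometric samplers

Let $X$ be a uniformly random $(r,c)$-contingency table. Its *layer* $\ell$ is the matrix $\lfloor X/2^\ell\rfloor \bmod 2$. A *quasi-geometric sampler* is any procedure of the following form.

> **Algorithm 1** (quasi-geometric sampling of $B$ layers). For $\ell=0,\dots,B-1$:
> 1. Choose $p_{ij}\in[0,1]$ by any deterministic rule from the margins and the earlier layers.
> 2. Draw layer $\ell$ as independent $\mathrm{Bern}(p_{ij})$ bits, conditioned on every row and column sum having the parity of the current margin. This event is required to have positive probability.
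> 3. Subtract the row and column sums of the layer from the current margins, and halve the result.

Drawing $(m-1)(n-1)$ independent bits and filling the last row and column by parity is the special case in which $p_{ij}=1/2$ on that row and column. The *error* of a sampler is the total variation distance between its output and layers $0,\dots,B-1$ of $X$.

**Theorem 2.1.** *Let $B\ge1$ be an integer, and write $B=\log_2s-\frac14\log_2n+k$ with $k$ real.*

*(a) For all margins, some quasi-geometric sampler has error at most*
$$C\left(4^{k}+\frac{\log^2n}{\sqrt n}\right).$$

*(b) If (1) holds and $s\ge2\log^4n$, every quasi-geometric sampler has error at least*
$$1-C\left(4^{-k}+\frac{\log^8n}{\sqrt n}\right).$$

Under the hypotheses of (b), the best possible error therefore passes from near $0$ to near $1$ within a bounded number of layers. The sampler in (a) fixes all its parameters in advance, so retuning gains only $O(1)$ layers.

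### 2.2. Residues and parities

Theorem 2.1 follows from two statements about $X$ itself.

**Theorem 2.2.** *For all margins and every integer $Q\ge2$, there are parameters $q_{ij}=a_ib_j\in(0,1)$ with the following property. Let $Y$ have independent entries with $\mathbb P(Y_{ij}=y)=(1-q_{ij})q_{ij}^y$. Let $\nu$ be the law of $Y\bmod Q$, conditioned on the margins of $Y$ being congruent to $(r,c)$ modulo $Q$. Then*
$$d_{TV}\big(\mathcal L(X\bmod Q),\nu\big)\le C\left(\frac{Q^2\sqrt n}{s^2}+\frac{\log^2n}{\sqrt n}\right).$$

**Theorem 2.3.** *Suppose that (1) holds and $s\ge\log^4n$. Let $\nu$ be the law of any matrix of independent bits, conditioned on its margins being congruent to $(r,c)$ modulo $2$. Then*
$$d_{TV}\big(\mathcal L(X\bmod 2),\nu\big)\ge1-\frac{Cs^2}{\sqrt n}.$$

For example, take $n\times n$ tables whose margins all have order $M\gg n\log^4n$. The parity matrix is asymptotically a parity-conditioned product if and only if $M/n^{5/4}\to\infty$.

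**Remark 2.4.** The lower bounds concern parameters that stay fixed during a layer. They do not cover Algorithms 1 and 2 of [8], which update after every bit. Some restriction on step 1 is also necessary: with parameters depending on extra randomness, any law could be produced as a mixture of point masses.

**Remark 2.5.** The parameters in Theorem 2.2 come from a fixed point argument. We do not identify them with those of [2] or [8], and we make no claim about the cost of computing them.

## 3. Background

### 3.1. Notation

By enlarging $C$, we may assume that $n$ is large. Let $V$ be the set of *lines*, that is, rows and columns. We regard the cells as the edges of the complete bipartite graph on $V$. Write $\mathbf 1_a$ for the unit vector of $a\in V$, and $\Lambda$ for the integer vectors on $V$ with sum zero. A *root* is a vector $\mathbf 1_a-\mathbf 1_b$ with $a\ne b$. Unmarked norms are Euclidean.

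For a cell $e=(i,j)$, put $\alpha_e=\mathbf 1_i-\mathbf 1_j$. For a matrix $X$, put $AX=\sum_eX_e\alpha_e$, so that the margins are encoded as $(r,-c)\in\Lambda$. If a set $S$ has at most $d$ cells in each line, then
$$\sum_{e\in S}\langle v,\alpha_e\rangle^2\le2d\|v\|^2\qquad(v\in\mathbb R^V).\tag{2}$$

Let $T(x)$ be the number of tables with $AX=x$, and let $F=\log T$. Write $\mathbb P_x$ and $\mathbb E_x$ for the uniform law on these tables. Call $x$ *$t$-dense* if $x_i\ge tn$ for all rows $i$ and $-x_j\ge tn$ for all columns $j$.

Every real vector $v$ with sum zero has a random rounding $[v]\in\Lambda$. Order $V$, let $S_a$ be the partial sums of $v$, and put $[v]_a=\lfloor S_a+U\rfloor-\lfloor S_{a-1}+U\rfloor$ with $U$ uniform on $[0,1]$. Then $[v]$ has mean $v$, it satisfies $\|[v]-v\|_\infty\le1$, and its law depends continuously on $v$.

### 3.2. Lorentzian polynomials

We use the following result of Brändén, Leake and Pak [6, Section 4.3], which rests on [5]. Take
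$$\prod_{i,j}\sum_{l=0}^{M}z_i^{\,l}z_j^{M-l}$$
and divide the coefficient of each monomial $z^v$ by $\prod_av_a!$. The result is Lorentzian. In particular, each of its quadratic partial derivatives has a Hessian with at most one positive eigenvalue.

Let $y\in\mathbb Z^V$ have sum $-2$ and nonnegative row coordinates. Taking $M$ large shows that
$$\big(T(y+\mathbf 1_a+\mathbf 1_b)\big)_{a,b\in V}\ \text{ has at most one positive eigenvalue.}\tag{3}$$
The $2\times2$ principal minors give, for every root $\beta$,
$$T(x+\beta)T(x-\beta)\le T(x)^2.\tag{4}$$
Log-concavity along arbitrary lines in the space of margins was recently established in [12]. We do not use it. We need instead a common approximate tangent plane and an upper bound on the curvature.

The next lemma is a standard property of matrices with one positive eigenvalue; see [1].

**Lemma 3.1.** *If all entries in (3) are positive, the form*
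$$G_y(u,v)=-\sum_{a,b}u_av_b\,F(y+\mathbf 1_a+\mathbf 1_b)$$
*is positive semidefinite on vectors with sum zero.*

*Proof.* By (3) and the Perron–Frobenius theorem, the entries can be written as $z_az_b(1-R_{ab})$, with $z$ positive and $R$ positive semidefinite. Since $R_{aa}<1$, all $|R_{ab}|<1$. The matrix $-\log(1-R_{ab})=\sum_{j\ge1}R_{ab}^j/j$ is positive semidefinite by Schur's product theorem. The terms $\log z_a+\log z_b$ contribute nothing on vectors with sum zero. ∎

### 3.3. Concentration

Besides the bounds of Chernoff and Hoeffding, we use two facts from [4].

* A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$.
* Let $Z$ be a function of independent variables, and let $Z_e$ be its infimum over the $e$th variable. If $\sum_e(Z-Z_e)^2\le v$ always, then $\mathbb P(Z>\mathbb EZ+y)\le e^{-y^2/(2v)}$ [4, Theorem 6.7].

## 4. Smoothness of the number of tables

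From now on, $t$ is a parameter with $\log^3n\le t\le\sqrt n$, and
$$\eta=\frac1{tn},\qquad\sigma=\frac1{t\sqrt n}.$$

**Proposition 4.1.** *To each $2t$-dense $x\in\Lambda$ one can assign a vector $g(x)\in\mathbb R^V$ with sum zero such that the following hold.*

*(a) If $u\in\Lambda$ and $\|u\|_1\le4$, then $F(x+u)=F(x)+\langle g(x),u\rangle+O(\eta)$.*

*(b) If $u\in\Lambda$ and $\|u\|_\infty\le tn/4$, then*
$$F(x+u)\le F(x)+\langle g(x),u\rangle+C\sigma\|u\|\log n.$$

*(c) If $x,y\in\Lambda$ are $3t$-dense and $\|x-y\|\le n\log n$, then*
$$\|g(x)-g(y)\|\le C\big(\sigma^2\|x-y\|+\sigma\log n\big).$$

### 4.1. Small entries

**Lemma 4.2.** *Let $x\in\Lambda$ be $t$-dense, let $h\le t/4$ be a positive integer, and let $S$ be a set of cells in one line. Then*
$$\mathbb P_x(X_e<h\text{ for all }e\in S)\le(11h/t)^{|S|}.$$

*Proof.* We treat a row $i$; the proof for a column is the same. Condition on values below $h$ in the cells $(i,l)$, $l\in J$, and fix $j\notin J$. Let $p_v$ be the conditional probability that $X_{ij}=v$. For $v\le t/2$, both
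$$r'=r_i-v-\sum_{l\in J}X_{il}\qquad\text{and}\qquad c'=c_j-v$$
are at least $tn/2$, where $r_i$ and $c_j$ are the margins encoded by $x$.

Given a table with $X_{ij}=v$, choose $l\notin J\cup\{j\}$ with probability $X_{il}/r'$ and $i'\ne i$ with probability $X_{i'j}/c'$. Add $1$ at $(i,j)$ and $(i',l)$, and subtract $1$ at $(i,l)$ and $(i',j)$. A table $X'$ receives total weight at most
$$\frac{\sum_l(X'_{il}+1)\sum_{i'}(X'_{i'j}+1)}{r'c'}\le\Big(1+\frac n{r'}\Big)\Big(1+\frac n{c'}\Big)\le e^{4/t}.$$
Thus $p_v\le e^{4/t}p_{v+1}$. For $v<h$, it follows that $p_v\le e\,p_{v'}$ for at least $t/4$ values of $v'$. Hence $p_v\le11/t$. Apply this to the cells of $S$ in turn. ∎

### 4.2. Disjoint paths

In the rest of this section, $k=\lfloor m/4\rfloor$. Consider at most $k$ roots $\beta_f=\mathbf 1_{a_f}-\mathbf 1_{b_f}$, $f=1,2,\dots$, with disjoint supports. Outside these supports, fix distinct columns $j_1,\dots,j_k$ and choose distinct rows $i_1,\dots,i_k$ uniformly at random. Join $a_f$ to $b_f$ by $k$ paths. The $p$th path passes

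* through $j_p$, if both ends are rows;
* through $i_p$, if both ends are columns;
* through $j_p$ and $i_{p+f}$, with indices modulo $k$, if one end is a row and the other a column.

No two of all these paths share a cell. Each path for $\beta_f$ supports a matrix $\pi$ with alternating entries $\pm1$ and $A\pi=\beta_f$.

Put $h=\lfloor\kappa_0t\rfloor$ for a small constant $\kappa_0$. Call a path *low* in $X$ if it contains an entry below $h$.

**Lemma 4.3.** *Let $x\in\Lambda$ be $t$-dense, and let $X\sim\mathbb P_x$ be independent of the paths. With probability at least $1-e^{-\kappa n}$, every root $\beta_f$ has at most $k/2$ low paths.*

*Proof.* By Lemma 4.2, the probability that some line has more than $2^{-10}m$ entries below $h$ is at most $2n\,2^n(11\kappa_0)^{2^{-10}m}$. This is below $e^{-n}$ if $\kappa_0$ is small.

Suppose there is no such line, and fix $f$. At most $k/4$ of its paths are low because of an end cell. Reveal the middle cells $(i_{p+f},j_p)$ in turn, if there are any. At least $m/4$ rows remain available at each step, so each middle cell is below $h$ with conditional probability at most $2^{-8}$. The probability that at least $k/4$ of them are below $h$ is at most $2^k2^{-2k}$. Sum over $f$. ∎

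**Lemma 4.4.** *If $x\in\Lambda$ is $t$-dense and $\beta$ is a root, then*
$$0\le2F(x)-F(x+\beta)-F(x-\beta)\le C\eta.$$

*Proof.* The first inequality is (4). For the second, take the paths $\pi_1,\dots,\pi_k$ for $\beta$. For a table $X$, let $N_\pm(X)$ be the number of $p$ with $X\pm\pi_p\ge0$, and let $Z(X)$ be the number of paths containing a zero. Double counting gives
$$T(x+\beta)\ge\sum_{X:\,AX=x}\ \sum_{p:\,X+\pi_p\ge0}\frac1{N_-(X+\pi_p)}.$$
We always have $N_-(X+\pi_p)\le N_-(X)+1$. If path $p$ contains no zero, then $N_-(X+\pi_p)=N_-(X)$. When $Z\le k/2$, we have $N_\pm\ge k/2$, and the inner sum is at least
$$\frac{N_+}{N_-}-\frac Z{N_-^2}\ge\frac{N_+}{N_-}\Big(1-\frac{4Z}{k^2}\Big).$$
The same bound holds for $-\beta$, with $N_+$ and $N_-$ exchanged. Apply Cauchy–Schwarz and average over the paths:
$$\frac{\sqrt{T(x+\beta)T(x-\beta)}}{T(x)}\ge1-\frac{4\,\mathbb EZ}{k^2}-\mathbb P(Z>k/2).$$
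Lemma 4.2 gives $\mathbb EZ\le33k/t$, and Lemma 4.3 bounds the last term. The right side is therefore at least $1-C\eta$. ∎

**Lemma 4.5.** *Let $x\in\Lambda$ be $t$-dense. Let $u=h\sum_fd_f\beta_f$, with roots as above and integers $|d_f|\le k/16$. Then*
$$F(x+u)+F(x-u)-2F(x)\ge-C\sigma^2\|u\|^2-1.$$

*Proof.* For each path, choose a cell $e$ with $\pi_e=1$ and an independent fair bit $\omega$. The *label* of the path in $X$ is $(\lfloor X_e/h\rfloor+\omega)\bmod2$. To *flip* the path, add $h\pi$ if its label is $0$, and subtract $h\pi$ otherwise. Flipping changes the label and is an involution.

Call a path *active* if its flip leaves $X$ nonnegative. Since the paths are disjoint, flips of active paths partition the nonnegative integer matrices into classes, each of which is a discrete cube.

Suppose that $AX=x$, and that $\beta_f$ has $k_f$ active paths, $z_f$ of them with label $1$. The class of $X$ contains $\prod_f\binom{k_f}{z_f}$ tables with margins $x$, and $\prod_f\binom{k_f}{z_f\pm d_f}$ tables with margins $x\pm u$. Call $X$ *balanced* if $k/8\le z_f\le k_f-k/8$ for all $f$. In that case
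$$\frac{\binom{k_f}{z_f+d_f}\binom{k_f}{z_f-d_f}}{\binom{k_f}{z_f}^2}=\prod_{i=1}^{|d_f|}\frac{z_f-i+1}{z_f+i}\cdot\frac{k_f-z_f-i+1}{k_f-z_f+i}\ge e^{-Cd_f^2/n}.$$
Cauchy–Schwarz over the classes gives
$$\sqrt{T(x+u)T(x-u)}\ge e^{-C\sum_fd_f^2/n}\,\#\{X:AX=x,\ X\text{ balanced}\}.$$

Paths that are not low are active, and their labels are independent fair bits. By Lemma 4.3 and Chernoff's bound, the last count has mean $(1-o(1))T(x)$. Finally, $\sum_fd_f^2/n\le C\sigma^2\|u\|^2$. ∎

### 4.3. Proof of Proposition 4.1

**(a)** Let $\beta=\mathbf 1_a-\mathbf 1_b$ and $\beta'=\mathbf 1_{a'}-\mathbf 1_{b'}$, and put $y=x-\mathbf 1_b-\mathbf 1_{b'}$. Lemma 4.4 bounds $G_y(\beta,\beta)$ and $G_y(\beta',\beta')$ by $C\eta$. Hence, by Lemma 3.1 and Cauchy–Schwarz,
$$|F(x+\beta+\beta')-F(x+\beta)-F(x+\beta')+F(x)|=|G_y(\beta,\beta')|\le C\eta.\tag{5}$$
Fix a line $o$. Define $g(x)$ to be the vector with sum zero that satisfies
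$$\langle g(x),\mathbf 1_a-\mathbf 1_o\rangle=F(x+\mathbf 1_a-\mathbf 1_o)-F(x)\qquad(a\in V).$$
Taking $\beta'=\mathbf 1_b-\mathbf 1_o$ in (5) proves (a) when $u$ is a root. A second use of (5) handles a sum of two roots.

**(b)** Write $u=u^+-u^-$ for its positive and negative parts, and let $N=\|u\|_1/2\ge1$. Fill one urn with $u_a^+$ copies of each $\mathbf 1_a$, and a second urn with $u_a^-$ copies. Start from $x-u^-$, and add $j$ vectors drawn from the first urn and $N-j$ from the second, all without replacement. Let $\varphi(j)$ be the expected value of $F$ at the result. Then $\varphi(0)=F(x)$ and $\varphi(N)=F(x+u)$. By (a),
$$\varphi(1)-\varphi(0)=\langle g(x),u\rangle/N+O(\eta).$$

For $0<j<N$, condition on $j-1$ draws from the first urn and $N-j-1$ from the second. Let $y$ be the point reached, and let $p,p'$ be the means of the vectors remaining in the two urns. If the last two draws were made with replacement, the conditional value of $\varphi(j+1)-2\varphi(j)+\varphi(j-1)$ would be $-G_y(p-p',p-p')$, which is at most $0$.

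Drawing $\mathbf 1_a,\mathbf 1_b$ without replacement from an urn of size $M$ raises the mean of $F(y+\mathbf 1_a+\mathbf 1_b)$ by
$$\frac1{2M}\,\mathbb E\,G_y(\mathbf 1_a-\mathbf 1_b,\mathbf 1_a-\mathbf 1_b)\le\frac{C\eta}M.$$
Here Lemma 4.4 applies because all the points involved are $t$-dense. Therefore
$$\varphi(j+1)-2\varphi(j)+\varphi(j-1)\le C\eta\Big(\frac1{N-j+1}+\frac1{j+1}\Big).$$
Summing twice gives $F(x+u)-F(x)\le\langle g(x),u\rangle+C\eta N\log n$. Since $\eta N\le\sigma\|u\|$, this proves (b).

**(c)** Put $\mathcal E(u)=\sigma^2\|u\|^2+\log^2n$. The error in (b) is at most $C\mathcal E(u)$. We first prove a reverse inequality: for $3t$-dense $x\in\Lambda$ and $u\in\Lambda$ with $\|u\|\le n\log^2n$,
$$F(x+u)\ge F(x)+\langle g(x),u\rangle-C\mathcal E(u).\tag{6}$$

Choose $k$ disjoint pairs of lines $\{a_f,b_f\}$ uniformly at random. Since
$$\sum_{\{a,b\}}(u_a-u_b)(\mathbf 1_a-\mathbf 1_b)=|V|\,u,$$
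the vector $\frac{|V|-1}{2k}\sum_f(u_{a_f}-u_{b_f})\beta_f$ has mean $u$. Round each coefficient to an adjacent multiple of $h$, preserving its mean, and call the result $u'$. Then
$$\mathbb Eu'=u,\qquad\|u'\|\le C(\|u\|+t\sqrt n)=o(tn).$$
Apply Lemma 4.5 to $u'$ and part (b) to $-u'$. This gives
$$F(x+u')\ge F(x)+\langle g(x),u'\rangle-C\mathcal E(u).$$
Part (b) at the point $x+u$ gives $\mathbb EF(x+u')\le F(x+u)+C\mathcal E(u)$, because the linear term has mean zero. Together these prove (6).

Now let $R=\|x-y\|+\sigma^{-1}\log n\le2n\log n$, and let $u\in\Lambda$ have $\|u\|\le2R$. Up to errors of $C\sigma^2R^2$, (6) and (b) give
$$\begin{aligned}F(x+u)&\ge F(x)+\langle g(x),u\rangle,\\F(x)&\ge F(y)+\langle g(y),x-y\rangle,\\F(x+u)&\le F(y)+\langle g(y),x+u-y\rangle.\end{aligned}$$
Hence $\langle g(x)-g(y),u\rangle\le C\sigma^2R^2$. Take $u=[v]$, where $v$ has length $R$ and the direction of $g(x)-g(y)$, and average. We obtain $\|g(x)-g(y)\|\le C\sigma^2R$. ∎

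## 5. Proof of the upper bound

### 5.1. Choice of parameters

Let $t=\min\{s/(8Q),\sqrt n\}$. Sections 5.1 and 5.2 assume only that $t\ge\log^3n$, and they will also be used for the lower bound.

Write $x^*=(r,-c)$ and define
$$w(\rho)=\frac{x^*-A\rho}Q,\qquad\mathcal C=\big\{\rho\in\{0,\dots,Q-1\}^{m\times n}:w(\rho)\in\Lambda\big\}.$$
The law $\mu$ of $X\bmod Q$ is $\mu(\rho)=T(w(\rho))/T(x^*)$ on $\mathcal C$. The convex set $K=w([0,Q-1]^{m\times n})$ consists of $7t$-dense points and has $\ell^\infty$-diameter at most $n$.

For $2t$-dense $x\in\Lambda$, put
$$\gamma_e(x)=F(x)-F(x-\alpha_e)=-\log\mathbb P_x(X_e\ge1).$$
Lemma 4.2 and Proposition 4.1(a) give
$$0\le\gamma_e(x)\le C/t,\qquad\gamma_e(x)=\langle g(x),\alpha_e\rangle+O(\eta).\tag{7}$$

For $x\in K$, let $\lambda(x)$ be $\mathbb E\,g([x])$ with $C_0\eta$ added to every row coordinate. By (7), the constant $C_0$ can be chosen so that $0<\langle\lambda(x),\alpha_e\rangle\le C/t$ for all $e$. Let $P^x$ be the law of the residues modulo $Q$ of independent geometric variables with parameters
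$$q_e=\exp\big(-\langle\lambda(x),\alpha_e\rangle/Q\big).$$
These parameters have the product form required in Theorem 2.2.

The map $x\mapsto\mathbb E_{P^x}w$ is continuous from $K$ to $K$. By Brouwer's theorem it has a fixed point $x_0$. Set
$$\lambda=\lambda(x_0),\qquad P=P^{x_0},\qquad\Psi(x)=F(x)-\langle\lambda,x\rangle.$$
Under $P$, every point probability of every entry lies within a factor $1\pm\varepsilon$ of $1/Q$, where $\varepsilon=C/t$. Since $P(\rho)\propto e^{\langle\lambda,w(\rho)\rangle}$,
$$\mu(\rho)\propto e^{\Psi(w(\rho))}P(\rho)\qquad(\rho\in\mathcal C).\tag{8}$$

Fix a possible value $x_1$ of $[x_0]$, and let $\mathcal B=\{x\in\Lambda:\|x-x_0\|\le2n\}$. With $L=t^{-2}+\sigma\log n$, Proposition 4.1(c) gives
$$\|g(x_1)-\lambda\|\le C\sigma\log n,\qquad\|g(x)-\lambda\|\le CL\quad(x\in\mathcal B).\tag{9}$$
Proposition 4.1(b) then gives a constant $C_1$ such that
$$\Psi(y)\le\Psi(x)+C_1L\|y-x\|\qquad\big(x\in\mathcal B,\ y\in\mathcal B\cup(K\cap\Lambda)\big).\tag{10}$$

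### 5.2. Independent residues

**Lemma 5.1.** *If $\Phi:\mathbb R^V\to\mathbb R$ is $1$-Lipschitz, then for $y\ge0$,*
$$P\big(|\Phi(w)-\mathbb E_P\Phi(w)|\ge y\sqrt n\big)\le Ce^{-\kappa y^2}.$$

*Proof.* Let $\Gamma$ be a standard Gaussian vector and put $\Phi_1(x)=\mathbb E\,\Phi(x+\Gamma)$. Then $|\Phi_1-\Phi|\le\sqrt{2n}$. For any numbers $b_e\in[-1,1]$,
$$\Phi_1(x+b_e\alpha_e)-\Phi_1(x)=\operatorname{Cov}\big(\Phi(x+\Gamma),W_e\big),\qquad W_e=e^{b_e\langle\Gamma,\alpha_e\rangle-b_e^2}.$$
The covariances $\operatorname{Cov}(W_e,W_{e'})$ are bounded, and they vanish unless $e$ and $e'$ share a line. Their matrix therefore has operator norm at most $Cn$. Since $\operatorname{Var}\Phi(x+\Gamma)\le1$, Cauchy–Schwarz yields
$$\sum_e\big(\Phi_1(x+b_e\alpha_e)-\Phi_1(x)\big)^2\le Cn.$$
Changing $\rho_e$ moves $w$ by a vector of the form $b_e\alpha_e$. Apply the second inequality of Section 3.3 to $\pm\Phi_1(w)$. ∎

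We have $\mathbb E_P\|w-x_0\|^2\le mn/2$. Lemma 5.1 therefore implies
$$P\big(\|w-x_0\|\ge(1+y)n\big)\le Ce^{-\kappa y^2n}.\tag{11}$$

**Lemma 5.2.** *There is a set $H$ of cells, with at most $C$ in each line, that has the following property. Let the entries of $\rho$ be independent, with all point probabilities within a factor $1\pm\varepsilon$ of $1/Q$, where $0<\varepsilon\le1/2$. For every $x\in\Lambda$ and all values of $\rho$ outside $H$, the quantity*
$$Q^{|V|-1}\,\mathbb P\big(A\rho\equiv x \ (\mathrm{mod}\ Q)\ \big|\ \rho\text{ outside }H\big)$$
*is at least $e^{-Cn}$. If $n\varepsilon^5\le1$, it equals $1+O(n\varepsilon^5)$.*

*Proof.* Split the rows into $\lfloor m/5\rfloor$ groups and the columns into the same number of groups, all of sizes between $5$ and $C$. Let $H$ be the union of the complete bipartite blocks joining row group $a$ to column groups $a$ and $a+1$, whenever these exist. Then $H$ is connected.

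Declare each cell of $H$ *free*, independently, with probability $1-\varepsilon$. Its entry can be generated as a uniform residue if it is free, and from a law with point masses at most $2/Q$ otherwise.

Given all entries off a spanning tree, exactly one assignment on the tree satisfies the congruences. If the free cells connect $V$, the conditional probability of the congruences is thus exactly $Q^{1-|V|}$. If they form $\chi$ components, it is at most $2^{\chi-1}Q^{1-|V|}$, as we see from a spanning tree with $\chi-1$ non-free cells.

All cells are free with probability at least $e^{-Cn}$, which proves the first claim. Call a block *broken* if its free cells do not connect it. This requires five non-free cells, so blocks are broken independently with probability at most $C\varepsilon^5$. Moreover, $\chi-1$ is at most $C$ times the number of broken blocks. The quantity therefore lies between $1-Cn\varepsilon^5$ and $(1+C\varepsilon^5)^n$. ∎

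### 5.3. Conclusion

*Proof of Theorem 2.2.* We may assume $Q^2\sqrt n\le s^2$. Then $t\ge n^{1/4}/8$ and $n\varepsilon^5\le C/t$. Put
$$\Delta=L\sqrt n=\frac{\sqrt n}{t^2}+\frac{\log n}t\le C\left(\frac{Q^2\sqrt n}{s^2}+\frac{\log^2n}{\sqrt n}\right)\le C.$$

Let $\nu=P(\,\cdot\mid\mathcal C)$. By Lemma 5.2, the law of the entries outside $H$ under $\nu$ is at most twice their law under $P$. Changing the entries in $H$ moves $w$ by at most $C\sqrt n$. Hence the tail bounds of Lemma 5.1 and (11) also hold under $\nu$.

Define
$$\Phi(y)=\min_{x\in\mathcal B}\big(\Psi(x)+C_1L\|y-x\|\big).$$
This function is $C_1L$-Lipschitz. By (10), $\Psi\le\Phi$ on $K\cap\Lambda$, and $\Psi=\Phi$ on $\mathcal B$. For $Z=\Phi(w)-\mathbb E_P\Phi(w)$, the tail bound gives
$$\mathbb E_\nu|e^Z-1|\le C\Delta,\qquad\mathbb E_\nu e^{2Z}\le C.$$

Let $f=\exp(\Psi(w)-\mathbb E_P\Phi(w))$. Then $0\le f\le e^Z$, with equality outside an event of $\nu$-probability $Ce^{-\kappa n}$. By Cauchy–Schwarz, $\mathbb E_\nu|f-1|\le C\Delta$. Finally, (8) says that $\mu=f\nu/\mathbb E_\nu f$. Therefore $d_{TV}(\mu,\nu)\le\mathbb E_\nu|f-1|\le C\Delta$. ∎

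*Proof of Theorem 2.1(a).* Take $Q=2^B$, and again assume $Q^2\sqrt n\le s^2$. Under $P$ all binary digits are independent. Those of layer $\ell$ have parameters $q_e^{2^\ell}/(1+q_e^{2^\ell})$, and we use these in Algorithm 1.

These bits are fair up to a factor $1\pm\varepsilon_\ell$, where $\varepsilon_\ell=C2^{\ell-B}/t$. By Lemma 5.2 with modulus $2$, the parity event in layer $\ell$ has probability $2^{1-|V|}(1+O(n\varepsilon_\ell^5))$. Since $\sum_\ell n\varepsilon_\ell^5\le C/t$, the sampler outputs each $\rho\in\mathcal C$ with probability
$$Q^{|V|-1}P(\rho)\big(1+O(1/t)\big)=\nu(\rho)\big(1+O(1/t)\big).$$
As $1/t\le\Delta$, the claim follows from Theorem 2.2. ∎

## 6. Proof of the lower bound

Assume the hypotheses of Theorem 2.3. Take $Q=2$ and $t=s/16$, and put
$$D=\sqrt n/t^2.$$
We may assume that $D$ exceeds a large constant. Then $\log^3n\le t\le n^{1/4}$ and $L\le2/t^2$. We keep the notation of Sections 5.1 and 5.2.

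### 6.1. Comparison with independent bits

We first show that very rare events under $P$ are also rare under $\mu$. Comparisons of this kind are used for whole tables in [2, 9, 13].

**Lemma 6.1.** *We have $\mu\le e^{Cn}P$ pointwise.*

*Proof.* By (9) and Proposition 4.1(b), every $\rho\in\mathcal C$ satisfies
$$\Psi(w)\le\Psi(x_1)+C\sigma n^{3/2}\log n\le\Psi(x_1)+Cn.$$
By (10), $\Psi\ge\Psi(x_1)-Cn$ on $\mathcal B$.

By (11), with $P$-probability at least $1/2$ the entries outside $H$ ensure $\|w-x_0\|\le2n$, whatever the entries in $H$. Lemma 5.2 then gives $P(\rho\in\mathcal C,\ w\in\mathcal B)\ge e^{-Cn}$. Insert these three bounds in (8). ∎

By (11) and Lemma 6.1, there is a constant $C_2\ge2$ such that the ball $\mathcal B'=\{x\in\Lambda:\|x-x_0\|\le C_2n\}$ satisfies $\mu(w\notin\mathcal B')\le e^{-n}$. By Proposition 4.1(c),
$$\|g(x)-g(y)\|\le C/t^2\qquad(x,y\in\mathcal B').\tag{12}$$

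### 6.2. Variation of the gradient

The next lemma is the only place where (1) is used.

**Lemma 6.2.** *There is a set $J$ of at least $\kappa n$ lines, all rows or all columns, such that for $a\in J$ and $x,y\in\mathcal B'$,*
$$|x_a-y_a|\le Ct^2\Big(1+\sum_{e\in a}|\langle g(x)-g(y),\alpha_e\rangle|\Big).$$

*Proof.* Let $x\in\mathcal B'$. We have $\mathbb P_x(X_e\ge j)=T(x-j\alpha_e)/T(x)$, and therefore
$$(1-C\eta j^2)\,e^{-j\gamma_e(x)}\le\mathbb P_x(X_e\ge j)\le e^{-j\gamma_e(x)}.\tag{13}$$
The upper bound follows from (4). The lower bound follows from Lemma 4.4 for $j\le n$, and its left side is negative for $j>n$.

By (1), at least $\delta n$ lines have margin at most $Ctn$ in $x_1$. Each of them contains at least $m/2$ cells with $\mathbb E_{x_1}X_e\le Ct$. Since $\eta t^2=o(1)$, summing the lower bound in (13) over $j$ up to a large multiple of $t$ shows that these cells have $\gamma_e(x_1)\ge\kappa_1/t$, for some constant $\kappa_1>0$.

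Call a line *tight* if all its cells have $\gamma_e(x_1)\ge\kappa_1/(3t)$. The identity $\alpha_{ij'}+\alpha_{i'j}=\alpha_{ij}+\alpha_{i'j'}$ and (7) give
$$\gamma_{ij'}+\gamma_{i'j}\ge\gamma_{ij}-C\eta.$$
So whenever $\gamma_{ij}(x_1)\ge\kappa_1/t$, row $i$ or column $j$ is tight. Consequently, either all of the $\delta n$ lines above are tight, or at least $m/2$ lines are. Let $J$ be the larger of the set of tight rows and the set of tight columns.

By (7) and (12), every cell of a line $a\in J$ has $\gamma_e(x)\ge\kappa/t$ throughout $\mathcal B'$. Summing (13) over $j\ge1$ gives $\mathbb E_xX_e=(e^{\gamma_e(x)}-1)^{-1}+O(\eta t^3)$. Summing along the line gives
$$|x_a|=\sum_{e\in a}\frac1{e^{\gamma_e(x)}-1}+O(t^2).$$
The function $(e^\gamma-1)^{-1}$ is $Ct^2$-Lipschitz for $\gamma\ge\kappa/t$. Subtract the identities for $x$ and $y$, and use (7). ∎

By continuity, we may assume that the bits defining $\nu$ have parameters in $(0,1)$. Let $\theta_e$ be their log-odds, and put
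$$v_e(x)=\theta_e+\tfrac12\langle g(x),\alpha_e\rangle.$$
For a small constant $\kappa_2$, call $x\in\mathcal B'$ *mismatched* if at least $\kappa_2n^2$ cells have $|v_e(x)|\ge\kappa_2D/n$.

**Lemma 6.3.** *The constant $\kappa_2$ can be chosen, independently of $\theta$, so that $w$ is mismatched with $\mu$-probability at least $1-2e^{-n}$.*

*Proof.* Under $P$, the coordinates $w_a$, $a\in J$, are independent and take half-integer values. Each is an affine function of a sum of at least $m$ nearly fair bits, so its point masses are at most $C/\sqrt n$.

Fix $y$ and a small constant $\kappa_3$. The event
$$\sum_{a\in J}|w_a-y_a|<\kappa_3n^{3/2}\tag{14}$$
requires half of its terms to be at most $C\kappa_3\sqrt n$. Its $P$-probability is thus at most $2^{|J|}(C\kappa_3)^{|J|/2}$. By Lemma 6.1, we can fix $\kappa_3$ so that its $\mu$-probability is at most $e^{-n}$.

Now suppose that $x,y\in\mathcal B'$ and $\sum_{a\in J}|x_a-y_a|\ge\kappa_3n^{3/2}$. Put $z_e=v_e(x)-v_e(y)$. Since $D$ is large, Lemma 6.2 gives $\sum_e|z_e|\ge\kappa Dn$. By (2) and (12), $\sum_ez_e^2\le CD^2$.

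The cells with $|z_e|$ below a sufficiently small multiple of $D/n$ contribute at most half of the first sum. By Cauchy–Schwarz, there are at least $\kappa n^2$ other cells. For small $\kappa_2$, one of $x$ and $y$ is therefore mismatched.

If every point of $\mathcal B'$ is mismatched, we are done. Otherwise, fix $y\in\mathcal B'$ that is not. Then $w$ is mismatched unless it lies outside $\mathcal B'$ or satisfies (14). ∎

### 6.3. A martingale test

The final step is a finite form of the singularity criterion of Kabanov, Liptser and Shiryaev [11].

*Proof of Theorem 2.3.* Cover the table, except for at most one row and one column, by disjoint $2\times2$ *tiles*. Select each tile independently with probability $1/D$, and let $I$ be the set of selected tiles. We take $I$ independent of $\rho$ under each of $P$, $\mu$ and $\nu$. Adjoining it does not change total variation distances.

For a tile $\tau$, let $\zeta_\tau$ be its top left bit. For $e\in\tau$, put $\xi_e=1$ if $\rho_e=\zeta_\tau$, and $\xi_e=-1$ otherwise. Let $\mathcal F_0$ be generated by $I$, the bits outside the selected tiles, and the signs $\xi_e$ inside them. Complementing a tile preserves both $\mathcal C$ and the signs. So, given $\mathcal F_0$, every assignment of $(\zeta_\tau)_{\tau\in I}$ is possible under both $\mu$ and $\nu$.

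Reveal these bits in a fixed order. Let $p^\mu_\tau$ and $p^\nu_\tau$ be the two conditional probabilities that $\zeta_\tau=1$, given $\mathcal F_0$ and the earlier bits. Write $\phi(y)=e^y/(1+e^y)$. Then
$$p_\tau^\nu=\phi\Big(\sum_{e\in\tau}\xi_e\theta_e\Big).$$
For comparison, define
$$p_\tau(x)=\phi\Big(-\frac12\sum_{e\in\tau}\xi_e\langle g(x),\alpha_e\rangle\Big).$$

Let $p_\tau^*$ be the $\mu$-probability that $\zeta_\tau=1$, given $\mathcal F_0$ and all the other bits $\zeta_{\tau'}$. Changing $\zeta_\tau$ from $0$ to $1$ adds $-\frac12\sum_{e\in\tau}\xi_e\alpha_e$ to $w$. This vector lies in $\Lambda$ and has $\ell^1$-norm at most $4$. Proposition 4.1(a) gives $p_\tau^*=p_\tau(w)+O(\eta)$, so
$$\sum_{\tau\in I}\big(p^*_\tau-p_\tau(w)\big)^2\le Cn^2\eta^2\le C.\tag{15}$$

**Step 1.** *With $\mu$-probability at least $1-3e^{-n}$,*
$$\sum_{\tau\in I}\big(p_\tau(w)-p_\tau^\nu\big)^2\ge\kappa D.\tag{16}$$

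Fix a mismatched $x$. At least $\kappa n^2$ tiles contain a cell with $|v_e(x)|\ge\kappa_2D/n$. Each of them has a sign pattern for which
$$\Big|\sum_{e\in\tau}\xi_ev_e(x)\Big|=\sum_{e\in\tau}|v_e(x)|.$$
The argument of $\phi$ in $p_\tau(x)$ is $O(1/t)$, by (7). For this pattern we thus have $|p_\tau(x)-p^\nu_\tau|\ge\kappa D/n$.

Under $P$, each of these tiles is selected and shows this pattern with probability at least $\kappa/D$, independently of the others. By Chernoff's bound, (16) with $x$ in place of $w$ fails with $P$-probability at most
$$e^{-\kappa n^2/D}\le e^{-\kappa n^{3/2}}.$$
Take a union bound over the at most $e^{Cn\log n}$ mismatched points, and apply Lemmas 6.1 and 6.3.

**Step 2.** *We have*
$$\mathbb E_\mu\sum_{\tau\in I}(p_\tau^\mu-p_\tau^*)^2\le C.\tag{17}$$

Let $w^\circ\in K$ be the $P$-expectation of $w$ given $I$ and the bits outside the selected tiles. Round it by a fixed rule to a point $\bar w\in\Lambda$ with $\|\bar w-w^\circ\|_\infty\le1$. Then $p_\tau(\bar w)$ is $\mathcal F_0$-measurable for $\tau\in I$.

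Since $n/D\ge\sqrt n$, with probability at least $1-e^{-\kappa\sqrt n}$ every line contains at most $2n/D$ selected cells. Fix such an $I$. For a unit vector $u$, (2) and Hoeffding's inequality give
$$P\big(\langle w-w^\circ,u\rangle>y\mid I\big)\le e^{-2y^2D/n}.$$
Take $y$ to be a large multiple of $n/\sqrt D$. Use a $\frac12$-net of the unit sphere with at most $5^{2n}$ points, and then Lemma 6.1. This gives $\|w-\bar w\|\le Cn/\sqrt D$ outside an event of $\mu$-probability $e^{-n}$.

When these bounds hold, (2) and Proposition 4.1(c) give
$$\sum_{\tau\in I}\big(p_\tau(w)-p_\tau(\bar w)\big)^2\le\frac{Cn}D\Big(\frac{\sigma^4n^2}D+\sigma^2\log^2n\Big)\le C,$$
because $\sigma^4n^3=D^2$. On the exceptional events the sum is at most $n^2$. Together with (15), this shows
$$\mathbb E_\mu\sum_{\tau\in I}\big(p_\tau^*-p_\tau(\bar w)\big)^2\le C.$$
Now $p_\tau^\mu$ is the conditional expectation of $p_\tau^*$ given a $\sigma$-field containing $\mathcal F_0$. It is therefore at least as close to $p_\tau^*$ in mean square as $p_\tau(\bar w)$ is. This proves (17).

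**Step 3.** Put $d_\tau=p_\tau^\mu-p_\tau^\nu$. By (15), (16), (17) and Markov's inequality, there is a constant $\kappa_4$ such that
$$\mu\Big(\sum_{\tau\in I}d_\tau^2\ge\kappa_4D\Big)\ge1-C/D.$$
Stop after the tile at which the running sum of $d_\tau^2$ first reaches $\kappa_4D$, or at the end if it never does. Summing up to that tile, set
$$S=\sum d_\tau^2\le\kappa_4D+1,\qquad Z=\sum d_\tau(\zeta_\tau-p_\tau^\nu).$$
Under $\nu$, the terms of $Z$ are martingale differences. Under $\mu$, so are the terms of $Z-S=\sum d_\tau(\zeta_\tau-p_\tau^\mu)$. Hence $\mathbb E_\nu Z^2$ and $\mathbb E_\mu(Z-S)^2$ are both at most $\kappa_4D+1$.

By Chebyshev's inequality, the event $\{Z\ge\kappa_4D/2\}$ has $\nu$-probability at most $C/D$ and $\mu$-probability at least $1-C/D$. Since $1/D\le s^2/\sqrt n$, the theorem follows. ∎

*Proof of Theorem 2.1(b).* Let $\ell$ be the largest integer in $[0,B-1]$ with $s/2^\ell\ge2\log^4n$. Condition on any values of the layers below $\ell$ that satisfy the congruences modulo $2^\ell$. Then $\lfloor X/2^\ell\rfloor$ is a uniformly random table whose density lies in $[s/2^\ell-1,\ s/2^\ell]$. Its margins satisfy (1) with $\delta/2$ in place of $\delta$.

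Given the same layers, the sampler draws layer $\ell$ from a parity-conditioned product law. By Theorem 2.3, some set of values of this layer has conditional probability at least $1-Cs^2/(4^\ell\sqrt n)$ for $X$, and at most $Cs^2/(4^\ell\sqrt n)$ for the sampler. Taking the union of these events over the lower layers gives the same bounds unconditionally. Finally,
$$s/2^\ell\le\max\{2s/2^B,\ 4\log^4n\},$$
which gives the stated error. ∎
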